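# Continuous MSE Controls the Brier Error of Language Flows with Context-Only Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous language flows predict token probabilities and map them to a weighted average of token embeddings. This map has a large null space. Jiang, Zang and Yu (2026) therefore replace the continuous mean squared error (MSE) by the Brier loss, and show that excess Brier risk bounds excess MSE. We determine how much Brier error can remain hidden from MSE. Their predictor adds network scores to Gaussian matching scores. When the network scores at a position depend only on the other positions, as the optimal scores do, we prove the reverse bound at each noise level. It holds for any distinct equal-norm embeddings, with a constant independent of the data. General continuously differentiable scores require one further term, which measures their dependence on the local observation. If the vocabulary size $V$ and dimension $d$ satisfy $2\binom{d+k}{k}\le V\le\binom{d}{k+1}$ with $k\ge1$, the best constant over all embeddings is $(\Theta(\max\{1,k/\lambda\}))^k$, where $\lambda$ is the signal-to-noise ratio per token. For an explicit embedding that writes tokens with $n$ digits, the constant is $O(n\log 2n)$ whenever $\lambda\ge4n\log 2n$.

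## 1 Introduction

Continuous language flows generate text by denoising sequences of token embeddings. Several recent models form a probability vector over the vocabulary and use its embedding average as the denoiser (Chen et al., 2026; Li et al., 2026). Training can then score either the probabilities or their average.

When the vocabulary is larger than the embedding dimension, many probability vectors share an average. ConvergeFlow trains with MSE and, for this reason, does not interpret its weights as posteriors (Li et al., 2026). Token Identity Brier Flow (TIBF) takes the same fact as a reason to supervise probabilities with the Brier loss (Jiang et al., 2026). Its analysis bounds denoising error by Brier error and uses the null space to rule out a converse.

The null-space argument concerns one observation at a time, whereas training averages over observations. Both models contain a Gaussian kernel that changes the probabilities as the observation moves, and this can carry an error out of the null space. We ask how large the Brier error can be relative to the MSE after this averaging. The answer limits what Brier supervision can add to a model with small MSE.

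We make three contributions.

1. We prove a reverse inequality for any distinct equal-norm embeddings. Excess Brier risk is bounded by a data-independent multiple of excess MSE plus a sensitivity term. This term vanishes when the network scores use only the context (Theorem 1).

2. We prove a lower bound for every embedding and every full-support token distribution, when $V\ge2\binom{d+k}{k}$ and $\lambda\le k/100$ (Theorem 3). If also $V\le\binom d{k+1}$, this determines the optimal constant at all noise levels, up to a factor $C^k$ (Corollary 1).

3. For $n$-digit embeddings and $\lambda\ge4n\log2n$, we replace the exponential constant by $O(n\log 2n)$ (Theorem 2). The proof uses an inequality for posterior second moments that multiplies across digits even when the digits are arbitrarily dependent.

## 2 Background and Problem Formulation

### 2.1 Gaussian Observations of Token Embeddings

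TIBF uses embeddings of norm $\sqrt d$, scaled by $\alpha$ and corrupted by Gaussian noise of standard deviation $\sigma$. We divide the embeddings by $\sqrt d$ and multiply the observation by $\alpha\sqrt d/\sigma^2$. Throughout, $E\in\mathbb R^{V\times d}$ has $V\ge2$ distinct unit rows $e_v^\top$, and a token $Y$ is observed as

$$
z=\lambda e_Y+\sqrt\lambda\,\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I_d),\qquad \lambda=d\alpha^2/\sigma^2>0. \tag{1}
$$

Thus $\lambda$ is the signal-to-noise ratio (SNR) per token.

Fix a position and condition on the noisy observations at all other positions. Let $\pi$ be the conditional law of $Y$, an element of the probability simplex $\Delta_V$. For $\omega\in\Delta_V$, define

$$
q^\omega_v(z)=\frac{\omega_v\exp(z^\top e_v)}{\sum_w\omega_w\exp(z^\top e_w)}. \tag{2}
$$

The true posterior is $q=q^\pi$ (Li et al., 2026, Proposition 1). Our upper bounds are uniform in $\pi$. Averaging over contexts therefore extends them to sequences of any length and with any dependence.

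### 2.2 Predictors and Their Fitting Errors

The TIBF predictor is

$$
p_v(z)\propto\exp\big(f_v(z)+z^\top e_v\big). \tag{3}
$$

We assume that the network scores $f_v$ are continuously differentiable. The excess Brier, MSE and cross-entropy risks are

$$
\mathcal B=\mathbb E\|p-q\|^2,\qquad
\mathcal M=\mathbb E\|E^\top(p-q)\|^2,\qquad
\mathcal C=\mathbb E\,\mathrm{KL}(q\|p). \tag{4}
$$

The fitting term of TIBF is $\mathcal B/2$, and that of its MSE control is $\mathcal M$. We also define the **sensitivity** of the scores to the local observation:

$$
\mathcal S=\mathbb E\sum_vp_v\Big\|\nabla f_v-\sum_wp_w\nabla f_w\Big\|^2. \tag{5}
$$

A predictor is **context-only** if its scores do not depend on $z$. They may depend arbitrarily on the other positions and on the noise level. Such a predictor equals $q^\omega$ for some $\omega$ and has $\mathcal S=0$. We allow zero weights $\omega_v$, since $\mathcal B$ and $\mathcal M$ are continuous in $\omega$. The true posterior is context-only.

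### 2.3 The Problem Addressed

Jiang et al. (2026, Appendix A.2) prove $\mathcal M\le\|E_c\|_{\mathrm{op}}^2\mathcal B$, where $E_c$ is the centered embedding matrix. There is no converse for unrestricted scores when $V>d+1$. Indeed, take a full-support $\pi$ and a nonzero vector $a$ with $E^\top a=0$ and $\sum_va_v=0$. For a small smooth bump function $\chi$, the predictor $p=q+\chi(z)a$ has $\mathcal M=0<\mathcal B$.

This example changes the scores with $z$. Let $A_E(\lambda)$ be the least constant such that

$$
\mathcal B\le A_E(\lambda)\,\mathcal M\qquad\text{for every }\pi\text{ and every context-only predictor.} \tag{6}
$$

If $\pi$ and $\omega$ differ and are supported on two tokens $v,w$, then $\mathcal B/\mathcal M=2/\|e_v-e_w\|^2$. Hence

$$
A_E(\lambda)\ge\tfrac12. \tag{7}
$$

We study $A_E(\lambda)$ and its infimum over embeddings. Below, $c$ and $C$ denote positive absolute constants.

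## 3 Method

We reduce the reverse inequality to a statement about second moments of the true posterior. We then prove that statement for general embeddings and, more sharply, for digit embeddings.

### 3.1 Reduction to Posterior Second Moments

Let $\mathbb E_0$ denote expectation for $z\sim\mathcal N(0,\lambda I_d)$. Put

$$
L_v=\exp(z^\top e_v-\lambda/2),\qquad W_b=\sum_vb_vL_v\quad(b\in\mathbb R^V).
$$

Define $\eta_E(\lambda)$ as the largest $\eta\in[0,1]$ such that

$$
\mathbb E_0\frac{W_b^2}{W_\rho}\ \ge\ \eta\sum_vb_v^2\,\mathbb E_0\frac{L_v^2}{W_\rho} \tag{8}
$$

for all $b\in\mathbb R^V$ and all nonzero $\rho\in\mathbb R^V_{\ge0}$. For a full-support prior $\rho$, Eq. (8) says that $\mathbb E[qq^\top]$ dominates $\eta$ times its own diagonal in the semidefinite order.

**Proposition 1 (Reduction).** For every $\pi$, every predictor (3), and every $0<s\le\lambda$ with $\eta_E(s)>0$,

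$$
\mathcal B\le\frac{17s}{\eta_E(s)}\,(\mathcal M+\mathcal S). \tag{9}
$$

A bound obtained at one SNR therefore holds at all higher SNRs. The proof is in Appendix A.1.

### 3.2 General Embeddings

Let $\kappa_E(s)$ be the least eigenvalue of the Gaussian kernel matrix

$$
K_s=\big[\exp(-s\|e_v-e_w\|^2/2)\big]_{v,w}.
$$

It is positive for $s>0$ because the embeddings are distinct.

**Theorem 1 (Reverse inequality).** For every $\pi$, every predictor (3), and every $0<s\le\lambda$,

$$
\mathcal B\le\frac{17s\,e^{5s}}{\kappa_E(s/3)}\,(\mathcal M+\mathcal S). \tag{10}
$$

For $\lambda\le1$, the dependence on the embedding is sharp in the sense that

$$
\frac{c\lambda}{\kappa_E(2\lambda)}\le A_E(\lambda)\le\frac{C\lambda}{\kappa_E(\lambda/3)}. \tag{11}
$$

The constant in Eq. (10) can be computed from a frozen embedding matrix without any data. Appendix A.2 proves the upper bounds, and Appendix B.2 proves the lower bound.

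### 3.3 Digit Embeddings

Suppose $V\le m^n$ and $nm\le d$. Give the tokens distinct labels $v=(v_1,\dots,v_n)\in[m]^n$. The **$n$-digit embedding** concatenates their one-hot vectors and pads with zeros:

$$
e_v=n^{-1/2}(\delta_{v_1},\dots,\delta_{v_n},0,\dots,0). \tag{12}
$$

**Theorem 2 (Digit embeddings).** The embedding (12) satisfies $\eta_E(s)\ge(1-e^{-s/(4n)})^n$ for all $s>0$. Consequently, for every $\pi$, every predictor (3), and every $0<s\le\lambda$,

$$
\mathcal B\le\frac{17s}{(1-e^{-s/(4n)})^n}\,(\mathcal M+\mathcal S). \tag{13}
$$

In particular, $\mathcal B\le136\,n\log(2n)\,(\mathcal M+\mathcal S)$ whenever $\lambda\ge4n\log(2n)$.

These constants do not depend on the base $m$, and the factor $e^{5s}$ of Theorem 1 is absent. The proof is in Appendix A.3.

## 4 Lower Bounds and Comparison of Objectives

### 4.1 The Optimal Constant

At low SNR, MSE mainly detects low-order moments of the embedded token distribution. A large vocabulary always allows changes of probability that preserve these moments.

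**Theorem 3 (Lower bound for every embedding).** Let $k\ge1$ be an integer, $V\ge2\binom{d+k}{k}$, and $\lambda\le k/100$. For every $E$ and every full-support $\pi$, some context-only predictor has $\mathcal B>0$ and

$$
\mathcal B\ge\frac1{11}\Big(\frac{k}{11\lambda}\Big)^k\mathcal M. \tag{14}
$$

**Corollary 1 (Optimal constant).** If $k\ge1$ and $2\binom{d+k}{k}\le V\le\binom d{k+1}$, then for every $\lambda>0$,

$$
\boxed{\ \Big(c\max\{1,k/\lambda\}\Big)^k\le\inf_EA_E(\lambda)\le\Big(C\max\{1,k/\lambda\}\Big)^k.\ } \tag{15}
$$

One explicit embedding attains the upper bound for all $\lambda$. For fixed $k$ and $\delta>0$ and $V\le d^{k+1-\delta}$, independent uniform unit vectors also attain it, with probability tending to one as $d\to\infty$.

The proofs are in Appendices B.3 and B.4.

Theorem 2 says more at higher SNR. Suppose $2\binom{d+k}k\le V\le\lfloor d/(k+1)\rfloor^{k+1}$. Then the optimal constant is at least $9^k/11$ for $\lambda\le k/100$. It is $O(k\log 2k)$ for $\lambda\ge4(k+1)\log(2k+2)$.

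### 4.2 Ordering of the Three Objectives

**Proposition 2 (Gaps between objectives).** Every predictor satisfies $\mathcal M\le2\mathcal C$. For uniform $\pi$, the following also hold.

(a) For the digit embedding with $V=m^n$ and $d=nm$, some context-only predictor $p\ne q$ has $\mathcal M\ge e^{-4\lambda}(V/d)\,\mathcal B$.

(b) For every embedding, some context-only predictor $p\ne q$ has $\mathcal C\ge\frac19(e^{-4\lambda}V-1)\,\mathcal M$.

The proof is in Appendix B.5. Consider context-only predictors on digit embeddings with fixed $n\ge2$ and fixed $\lambda$. Then $\mathcal B\lesssim\mathcal M\lesssim\mathcal C$ with constants independent of $V$, and each gap can be a power of $V$. In this setting, a small excess Brier risk is the weakest of the three guarantees.

### 4.3 Consequences for Continued Training

TIBF uses $d=768$, for which the case $k=1$ of Corollary 1 covers $1{,}538\le V\le294{,}528$. Both of its vocabularies lie in this range, so the optimal constant has order $\max\{1,1/\lambda\}$. Both also fit a two-digit embedding. For that embedding, Eq. (13) with $s=\min\{\lambda,8\}$ and the inequality $(1-e^{-x})^{-1}\le1+1/x$ give

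$$
\mathcal B\le544\max\{1,8/\lambda\}\,(\mathcal M+\mathcal S).
$$

More generally, freeze any $E$ and fix a noise distribution supported on $\lambda\ge s$, with loss weight $w$. Let $A$ be the constant in Eq. (10). The risk decomposition of Jiang et al. (2026, Proposition 1) gives

$$
\mathcal R-\mathcal R^*(E)\le\tfrac A2\,\mathbb E\big[w\,(\mathcal M+\mathcal S)\big]. \tag{16}
$$

Here $\mathcal R$ is the TIBF risk, $\mathcal R^*(E)$ is its minimum, and the expectation averages over noise levels, positions and contexts. No continuation can lower the TIBF risk of a checkpoint by more than the right side.

The networks trained by Jiang et al. do read the local observation, and we have not measured their $\mathcal S$ or $\kappa_E$. Our results compare population risks and do not predict their optimization behavior or generation scores.

## 5 Related Work

### 5.1 Token Probabilities and Continuous Readouts

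Li et al. (2026, Proposition 3) show that the weights become one-hot when the readout approaches a token embedding. Jiang et al. (2026) prove the forward inequality and pointwise nonidentifiability. *Steering Embeddings, Tilting Tokens* (arXiv:2612.45930, Appendix C.5) observes that the entire posterior-mean field at one noise level identifies the data law. This agrees with the identifiability of Gaussian mixtures (Yakowitz and Spragins, 1968). Our results make identification quantitative and uniform over the weights, and determine the optimal order of the constant.

Compressed sensing gives pointwise recovery bounds (Candès et al., 2006), which have been applied to label prediction (Hsu et al., 2009). For random embeddings and arbitrary probability vectors, these leave an additive squared error of order $\log(eV/d)/d$. Eq. (6) has no additive term.

### 5.2 Score Matching and Gaussian Mixtures

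Score matching can miss mixture weights (Wenliang and Kanagawa, 2020), and its efficiency depends on isoperimetric constants of the whole distribution (Koehler et al., 2023). Our target is the posterior at the same noise level, and no such constant appears. Verdú (2010) expresses $\mathrm{KL}(\pi\|\omega)$ as half the integral of $\mathcal M$ over all SNRs. That identity keeps the weights fixed, whereas in a language flow they change with the noise level.

### 5.3 Sources of the Proof Techniques

Applying a functional inequality within each mixture component is an established idea (Ge et al., 2018). Appendix A.1.1 is a variant of the reweighting argument of Niles-Weed (2026). Splitting the observation is the incremental-channel device of Guo et al. (2005).

Bandeira et al. (2017, Theorem 9) compare divergences of Gaussian mixtures with moment tensors. Appendices A.2 and B.1 adapt their approach, and Appendix B.3 uses standard moment matching. Digit codes for tokens appear in LightRNN (Li et al., 2016) and Analog Bits (Chen et al., 2023). We know of no earlier version of Proposition 1 or of the tensorized inequality in Theorem 2.

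## 6 Conclusion

For Gaussian-kernel predictors with context-only scores, continuous MSE controls token identity error at each noise level. For general scores, Brier error beyond this bound requires dependence on the local observation. In the vocabulary range of Corollary 1, the optimal constant is $(\Theta(\max\{1,k/\lambda\}))^k$. We have not optimized the numerical constants. A factor of order $\log k$ also remains between the SNR at which every embedding has an exponential constant and the SNR at which digit embeddings have a nearly linear one.

## A Proofs of the Reverse Inequalities

We use three standard inequalities.

- **Gaussian log-Sobolev inequality** (Gross, 1975). If $\phi$ is a Gaussian density with covariance $\lambda I$ and $\mu$ is a positive $C^1$ density, then $\mathrm{KL}(\mu\|\phi)\le\frac\lambda2\int\mu\,\|\nabla\log(\mu/\phi)\|^2$.
- **Hypercontractivity** (Nelson, 1973). The Ornstein–Uhlenbeck operator with correlation $1/\sqrt3$ is a contraction from Gaussian $L^2$ to $L^4$.
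- **Chebyshev's association inequality.** A nondecreasing function and a nonincreasing function of one real random variable have nonpositive covariance.

Let $\varphi$ be the density of $\mathcal N(0,\lambda I_d)$. The density of $z$ given $Y=v$ is $\varphi_v=L_v\varphi$. Write $\nu_\omega=W_\omega\varphi$. Then $z$ has density $\nu_\pi$, and $q^\omega_v=\omega_vL_v/W_\omega$.

### A.1 Proof of Proposition 1

Assume $\mathcal S<\infty$, since otherwise there is nothing to prove. We first treat $s=\lambda$.

#### A.1.1 Approximation by a Context-Only Predictor

Put $\omega_v=\mathbb Ep_v>0$ and $\mu_v=p_v\nu_\pi/\omega_v$. Each $\mu_v$ is a probability density. Eq. (3) and $\nabla\log W_\pi=E^\top q$ give

$$
\nabla\log\frac{\mu_v}{\varphi_v}
=\Big(\nabla f_v-\sum_wp_w\nabla f_w\Big)-E^\top(p-q).
$$

The first term has mean zero under $p$, and the second does not depend on $v$. Applying the log-Sobolev inequality to each $\mu_v$ therefore gives

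$$
\sum_v\omega_v\mathrm{KL}(\mu_v\|\varphi_v)\le\frac\lambda2(\mathcal M+\mathcal S).
$$

The left side is the divergence between the joint densities $p_v\nu_\pi$ and $\omega_v\varphi_v=q_v^\omega\nu_\omega$. Define

$$
D_1=\mathrm{KL}(\nu_\pi\|\nu_\omega),\qquad D_2=\mathbb E\,\mathrm{KL}(p\|q^\omega).
$$

The chain rule, now conditioning on $z$, yields

$$
D_1+D_2\le\frac\lambda2(\mathcal M+\mathcal S). \tag{A.1}
$$

A zero-sum vector $r$ satisfies $\|r\|^2\le\|r\|_1^2/2$. By Pinsker's inequality,

$$
\mathbb E\|p-q^\omega\|^2\le D_2. \tag{A.2}
$$

#### A.1.2 Comparison of the Two Posteriors

Set $b=\omega-\pi$, $\rho=\omega+\pi$ and $\eta=\eta_E(\lambda)$. Then

$$
T:=\mathbb E_0\frac{W_b^2}{W_\rho}
=\int\frac{(\nu_\omega-\nu_\pi)^2}{\nu_\omega+\nu_\pi}
\le2\int(\sqrt{\nu_\omega}-\sqrt{\nu_\pi})^2\le2D_1.
$$

Since $b_vL_v=q_v^\omega W_\omega-q_vW_\pi$, we have

$$
q_v^\omega-q_v=\frac{2b_vL_v-(q_v^\omega+q_v)W_b}{W_\rho}.
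$$

Using $W_\pi\le W_\rho$, $\|q^\omega+q\|\le2$ and Eq. (8),

$$
\big(\mathbb E\|q^\omega-q\|^2\big)^{1/2}
\le2\Big(\sum_vb_v^2\,\mathbb E_0\frac{L_v^2}{W_\rho}\Big)^{1/2}+2\sqrt T
\le4\sqrt{T/\eta}.
$$

Combine this with Eq. (A.2), then apply Cauchy–Schwarz and Eq. (A.1):

$$
\mathcal B\le\Big(\sqrt{D_2}+\sqrt{32D_1/\eta}\Big)^2
\le\Big(1+\frac{32}\eta\Big)(D_1+D_2)
\le\frac{17\lambda}\eta(\mathcal M+\mathcal S).
$$

#### A.1.3 Transfer to Higher SNR

For $s<\lambda$, write $z=z'+z''$. Given $Y$, the summands are independent observations of the form (1), with SNRs $\lambda-s$ and $s$. The posterior given both is $q^\pi(z'+z'')$.

Conditionally on $z'$, we thus have the same problem at SNR $s$, with observation $z''$. Its prior is $q^\pi(z')$, and its scores are $f_v(z'+z'')+z'^\top e_v$. The integrands of $\mathcal B$, $\mathcal M$ and $\mathcal S$ are unchanged. Apply the case already proved and average over $z'$. ∎

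### A.2 Upper Bounds in Theorem 1

By homogeneity, assume $\rho\in\Delta_V$ in Eq. (8). Convexity of $x\mapsto1/x$ gives

$$
\mathbb E_0\frac{L_v^2}{W_\rho}\le\sum_w\rho_w\mathbb E_0\frac{L_v^2}{L_w}
=\sum_w\rho_we^{\lambda\|e_v-e_w\|^2}\le e^{4\lambda}. \tag{A.3}
$$

For $b\neq0$, let $\psi_t=\sum_vb_v\exp(tz^\top e_v-t^2\lambda/2)$. Then $\psi_1=W_b$ and

$$
\mathbb E_0[\psi_t\psi_{t'}]=\sum_{v,w}b_vb_w\exp(tt'\lambda\,e_v^\top e_w).
$$

In particular,

$$
J:=\mathbb E_0[\psi_{1/3}W_b]=\mathbb E_0\psi_{1/\sqrt3}^2=e^{\lambda/3}\,b^\top K_{\lambda/3}b>0.
$$

The Ornstein–Uhlenbeck operator with correlation $1/\sqrt3$ maps $\psi_{1/\sqrt3}$ to $\psi_{1/3}$. Hence $(\mathbb E_0\psi_{1/3}^4)^{1/2}\le J$. Also $\mathbb E_0W_\rho^2\le e^\lambda$. Two applications of Cauchy–Schwarz give

$$
J^2\le\mathbb E_0\frac{W_b^2}{W_\rho}\cdot\mathbb E_0[\psi_{1/3}^2W_\rho]
\le\mathbb E_0\frac{W_b^2}{W_\rho}\cdot Je^{\lambda/2}.
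$$

Thus $\mathbb E_0[W_b^2/W_\rho]\ge e^{-\lambda/6}\kappa_E(\lambda/3)\|b\|^2$. With Eq. (A.3), this shows that $\eta_E(\lambda)\ge e^{-5\lambda}\kappa_E(\lambda/3)$ for every $\lambda$. Proposition 1 now gives Eq. (10). Taking $s=\lambda\le1$ gives the upper bound in Eq. (11). ∎

### A.3 Proof of Theorem 2

#### A.3.1 One Digit

**Lemma 1.** Let $X_a=\exp(\sqrt\tau\,\xi_a-\tau/2)$ for $a\in[m]$, where the $\xi_a$ are independent standard Gaussians. Let $W=\sum_a\rho_aX_a$ with nonzero $\rho\ge0$. For every $b\in\mathbb R^m$,

$$
\mathbb E\frac{(\sum_ab_aX_a)^2}{W}\ge(1-e^{-\tau/4})\sum_ab_a^2\,\mathbb E\frac{X_a^2}{W}. \tag{A.4}
$$

*Proof.* All expectations are finite, because lognormal variables have moments of every real order. Note that $\mathbb EX_a=1$ and $\beta:=\mathbb EX_a^{1/2}=e^{-\tau/8}$.

For $u\ge0$, put $h(u)=\mathbb Ee^{-uW}$ and $\mathbb E_u[\,\cdot\,]=\mathbb E[\,\cdot\,e^{-uW}]/h(u)$. For every nonnegative random variable $G$,

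$$
\mathbb E[G/W]=\int_0^\infty h(u)\,\mathbb E_uG\,du. \tag{A.5}
$$

The factor $e^{-uW}$ is a product over $a$, so the $X_a$ remain independent under $\mathbb E_u$. Bounding a second moment below by a variance gives

$$
\mathbb E_u\Big(\sum_ab_aX_a\Big)^2\ge\sum_ab_a^2\big(\mathbb E_uX_a^2-(\mathbb E_uX_a)^2\big). \tag{A.6}
$$

The weight $e^{-u\rho_aX_a}$ is nonincreasing in $X_a$. Association therefore gives $\mathbb E_uX_a^{1/2}\le\beta$. By Cauchy–Schwarz,

$$
(\mathbb E_uX_a)^2\le\mathbb E_uX_a^{1/2}\cdot\mathbb E_uX_a^{3/2}\le\beta\,\mathbb E_uX_a^{3/2}.
$$

Substituting into Eq. (A.6) and integrating with Eq. (A.5),

$$
\mathbb E\frac{(\sum_ab_aX_a)^2}W\ge\sum_ab_a^2\Big(\mathbb E\frac{X_a^2}W-\beta\,\mathbb E\frac{X_a^{3/2}}W\Big). \tag{A.7}
$$

Now fix all variables except $X_a$, and reweight the law of $X_a$ by $X_a$. This is a probability law, since $\mathbb EX_a=1$. The function $X_a^{-1/2}$ is decreasing and has mean $\beta$ under this law, while $X_a/W$ is nondecreasing. Apply association and average over the other variables:

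$$
\mathbb E\frac{X_a^{3/2}}W=\mathbb E\Big[X_a\cdot X_a^{-1/2}\cdot\frac{X_a}W\Big]\le\beta\,\mathbb E\frac{X_a^2}W.
$$

Substituting into Eq. (A.7) proves the lemma. ∎

#### A.3.2 Tensorization under an Arbitrary Prior

Extend $b$ and $\rho$ by zero to unused labels in $[m]^n$. Under $\mathbb E_0$, the variables

$$
X_{i,a}=\exp\big(z_{i,a}/\sqrt n-\lambda/(2n)\big)
$$

are independent and have the law in Lemma 1 with $\tau=\lambda/n$. Moreover, $L_v=\prod_iX_{i,v_i}$.

For a prefix $y\in[m]^j$, let $G_y$ be the sum of $b_vL_v$ over labels beginning with $y$. Define

$$
T_j=\sum_{y\in[m]^j}\mathbb E_0\frac{G_y^2}{W_\rho}.
$$

Then $T_0=\mathbb E_0[W_b^2/W_\rho]$ and $T_n=\sum_vb_v^2\,\mathbb E_0[L_v^2/W_\rho]$.

Fix $j<n$ and $y\in[m]^j$, and condition on all blocks except block $j+1$. There are then constants $b'_a$ and $\rho'_a\ge0$, with $\rho'\ne0$, such that

$$
G_{(y,a)}=b'_aX_{j+1,a},\qquad G_y=\sum_ab'_aX_{j+1,a},\qquad W_\rho=\sum_a\rho'_aX_{j+1,a}.
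$$

Lemma 1 applies whatever these constants are. Averaging over the other blocks and summing over $y$ gives $T_j\ge(1-e^{-\lambda/(4n)})T_{j+1}$. Iteration proves the bound on $\eta_E$, and Proposition 1 gives Eq. (13). For the last claim, take $s=4n\log(2n)$ and use $(1-\frac1{2n})^n\ge\frac12$. ∎

## B Lower Bounds and Examples

### B.1 Small Perturbations of the Prior

Fix a full-support $\pi$. Put $\bar e=E^\top\pi$ and $a_v=e_v-\bar e$, so that $\|a_v\|\le2$. For $b\in\mathbb R^V$, define

$$
m_j=\Big\|\sum_vb_va_v^{\otimes j}\Big\|^2,\qquad
U^2=e^{\lambda/2}\sum_{j\ge0}\frac{\lambda^j}{j!}m_j,\qquad
F^2=e^{\lambda/2}\sum_{j\ge0}\frac{\lambda^j}{j!}m_{j+1}.
$$

Here $m_j=\sum_{v,w}b_vb_w(a_v^\top a_w)^j$ is a squared Frobenius norm.

**Lemma 2.** For $p=q^\omega$ with $\omega\propto\pi+\epsilon b$,

$$
\lim_{\epsilon\downarrow0}\frac{\sqrt{\mathcal B}}\epsilon\ge\|b\|-U,\qquad
\lim_{\epsilon\downarrow0}\frac{\sqrt{\mathcal M}}\epsilon\le F+2U. \tag{B.1}
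$$

*Proof.* Let $g_v=b_v/\pi_v$ and $\bar g=\sum_vq_vg_v$. Uniformly in $z$,

$$
\frac{p_v-q_v}\epsilon=\frac{q_v(g_v-\bar g)}{1+\epsilon\bar g}\longrightarrow r_v:=q_v(g_v-\bar g).
$$

Let $\mathbb E_*$ denote expectation under $\mathcal N(\lambda\bar e,\lambda I)$. Relative to this law, token $v$ has likelihood ratio

$$
\ell_v=\exp\big((z-\lambda\bar e)^\top a_v-\lambda\|a_v\|^2/2\big),
\qquad \mathbb E_*[\ell_v\ell_w]=e^{\lambda a_v^\top a_w}.
$$

We have $\sum_v\pi_va_v=0$ and $\sum_v\pi_v\|a_v\|^2\le1$. Jensen's inequality therefore gives $\ell:=\sum_v\pi_v\ell_v\ge e^{-\lambda/2}$. Since $q_vg_v=b_v\ell_v/\ell$,

$$
\mathbb E\bar g^2=\mathbb E_*\frac{(\sum_vb_v\ell_v)^2}\ell\le U^2,\qquad
\mathbb E\Big\|\sum_vq_vg_va_v\Big\|^2=\mathbb E_*\frac{\|\sum_vb_v\ell_va_v\|^2}\ell\le F^2.
$$

The entries of $r$ sum to zero, so $E^\top r=\sum_vq_vg_va_v-\bar g\sum_vq_va_v$. This proves the bound on $\mathcal M$.

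Finally, $\mathbb Eq=\pi$ gives $\mathbb Er=b-\mathbb E[\bar gq]$. Hence $(\mathbb E\|r\|^2)^{1/2}\ge\|\mathbb Er\|\ge\|b\|-U$. ∎

### B.2 Lower Bound in Theorem 1

Let $\lambda\le1$ and take $\pi$ uniform. Let $x$ be a unit eigenvector of $K_{2\lambda}$ with eigenvalue $\kappa=\kappa_E(2\lambda)$. Set $b_v=x_ve^{-\lambda\|a_v\|^2}$. Then $\|b\|\ge e^{-4}$ and

$$
\sum_{j\ge0}\frac{(2\lambda)^j}{j!}m_j=x^\top K_{2\lambda}x=\kappa.
$$

It follows that $U^2\le e^{1/2}\kappa$. Since $j\le2^j$, we also have $F^2\le e^{1/2}\kappa/\lambda$.

If $\kappa\le e^{-9}/4$, then $U\le e^{-4}/2$, and Lemma 2 gives

$$
A_E(\lambda)\ge\frac{e^{-8}/4}{9e^{1/2}\kappa/\lambda}.
$$

Otherwise, Eq. (7) gives $A_E(\lambda)\ge\frac12\ge e^{-9}\lambda/(8\kappa)$. ∎

### B.3 Proof of Theorem 3

Let $H$ be the space of $b$ such that $\sum_vb_va_v^{\otimes j}=0$ for $0\le j\le k$. There is one linear constraint for each monomial of degree at most $k$. Thus $\dim H\ge V-\binom{d+k}k\ge V/2$.

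The matrix

$$
R_{vw}=\sum_{j\ge k}\frac{\lambda^j}{j!}(a_v^\top a_w)^{j+1}
$$

is positive semidefinite. Since $\|a_v\|^2\le4$ and $4\lambda/(k+1)\le\frac12$, its trace is at most $8V(4\lambda)^k/k!$. Averaging over an orthonormal basis of $H$ gives a unit vector $b\in H$ with $b^\top Rb\le16(4\lambda)^k/k!$.

For this $b$, we have $m_0=\dots=m_k=0$. The bounds $k!\ge e(k/e)^k$ and $\lambda\le k/100$ give

$$
F^2=e^{\lambda/2}b^\top Rb\le6\Big(\frac{11\lambda}k\Big)^k<1,\qquad
U^2\le\frac\lambda{k+1}F^2\le\frac{F^2}{100}.
$$

By Lemma 2,

$$
\lim_{\epsilon\downarrow0}\frac{\mathcal B}{\epsilon^2}\ge0.81,\qquad
\lim_{\epsilon\downarrow0}\frac{\mathcal M}{\epsilon^2}\le8.64\Big(\frac{11\lambda}k\Big)^k.
$$

Since $0.81/8.64>1/11$, Eq. (14) holds for all sufficiently small $\epsilon>0$. ∎

### B.4 Proof of Corollary 1

**Lower bound.** Take $c=1/200$. Use Theorem 3 for $\lambda\le k/100$, and Eq. (7) otherwise.

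**Explicit embedding.** Put $n=k+1$. Expanding the exponential in $K_s$ and keeping one term gives, for any embedding,

$$
b^\top K_sb\ge e^{-s}\frac{s^n}{n!}\Big\|\sum_vb_ve_v^{\otimes n}\Big\|^2. \tag{B.2}
$$

Assign the tokens distinct $n$-element sets $S_v\subseteq[d]$, and let $e_v=\mathbf 1_{S_v}/\sqrt n$. Each of the $n!$ tensor entries indexed by an ordering of $S_v$ equals $b_vn^{-n/2}$. Hence $\kappa_E(s)\ge e^{-s}(s/n)^n$.

Apply Eq. (10) with $s=\min\{\lambda,k\}$ and use $n\le2k$:

$$
A_E(\lambda)\le51\,n\,e^{6s}(3n/s)^k\le(Ck/s)^k.
$$

**Random embedding.** Let $Q_j$ be the degree-$j$ Gegenbauer polynomial of the unit sphere in $\mathbb R^d$, normalized by $Q_j(1)=1$. For fixed $n$ and $V\le d^{n-\delta}$ independent uniform unit vectors, Ghorbani et al. (2021, Proposition 3) give

$$
\mathbb E\big\|[Q_n(e_v^\top e_w)]_{v,w}-I\big\|_{\mathrm{op}}\to0\qquad(d\to\infty).
$$

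The monomial $x^n$ is a nonnegative combination of $Q_0,\dots,Q_n$, and its coefficient on $Q_n$ tends to one. Each matrix $[Q_j(e_v^\top e_w)]$ is positive semidefinite. So $[(e_v^\top e_w)^n]\succeq I/2$ with probability tending to one.

On this event, Eq. (B.2) gives $\kappa_E(s)\ge\frac12e^{-s}(s/n)^n$ for all $s$. The preceding calculation then applies with a larger $C$. ∎

### B.5 Proof of Proposition 2

Pinsker's inequality and $\|E^\top(p-q)\|\le\|p-q\|_1$ give $\mathcal M\le2\mathcal C$. For uniform $\pi$, Eq. (A.3) gives

$$
\zeta:=\mathbb E\|q\|^2=V^{-2}\sum_v\mathbb E_0\frac{L_v^2}{W_\pi}\le\frac{e^{4\lambda}}V. \tag{B.3}
$$

**(a)** Let $\omega$ be a product law with a nonuniform first digit and uniform remaining digits. Then

$$
p-q=r\otimes q^{(2)}\otimes\dots\otimes q^{(n)},
$$

where $r\neq0$ is the error on the first digit and $q^{(i)}$ is the posterior of digit $i$. The factors are independent. The entries of $r$ sum to zero, so $\mathcal M=\mathbb E\|r\|^2/n$.

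Apply Eq. (B.3) to each remaining digit, with alphabet size $m$ and SNR $\lambda/n$. This gives $\mathcal B\le e^{4\lambda}m^{1-n}\,\mathbb E\|r\|^2$. Since $m^{n-1}/n=V/d$, the claim follows.

**(b)** Take $f_v=\epsilon g_v$ with $g\in\{-1,1\}^V$. As $\epsilon\to0$,

$$
\frac{\mathcal C}{\epsilon^2}\to\frac12\mathbb E\,\mathrm{Var}_q(g),\qquad
\frac{\mathcal M}{\epsilon^2}\to\mathbb E\Big\|\sum_vq_vg_v(e_v-E^\top q)\Big\|^2.
$$

Averaged over independent uniform signs, the first limit equals $(1-\zeta)/2$ and the second is at most $4\zeta$. Constant sign vectors contribute zero to both limits, and all others make the first limit positive.

Hence, for some nonconstant $g$, the first limit is at least $(1/\zeta-1)/8$ times the second. For small $\epsilon$, this gives $\mathcal C\ge\frac19(1/\zeta-1)\mathcal M$, and Eq. (B.3) completes the proof. ∎
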